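# Proximal Causal Inference without Convergence of the Bridge Function Estimators

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study inference about a counterfactual mean when the bridge functions of proximal causal inference are not unique. Existing methods (Zhang et al., 2023; Bennett et al., 2022) first steer the bridge estimator to one chosen solution. We ask what happens if this step is omitted and the sieve criterion is simply minimized. We give the exact answer for a confounder with finitely many levels and two continuous proxies, cut into $m$ and $k$ bins with $m/k\to\gamma\in(0,1)$. Neither estimated bridge function converges. Each oscillates around a particular solution, which is determined by a matrix-scaling equation. The plug-in estimator is nevertheless root-$n$ consistent and asymptotically normal, with no asymptotic bias and an explicit variance, although it has no influence function. The usual standard error is strictly conservative, and it becomes exact when the treatment bridge alone is smoothed. Root-$n$ consistency fails when $m/k\to1$.

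## 1 Introduction

Proximal causal inference adjusts for an unmeasured confounder by means of two proxies. It identifies a counterfactual mean through bridge functions, which solve a pair of integral equations (Miao et al., 2018; Cui et al., 2024). When the proxies are richer than the confounder, these equations have many solutions (Kallus et al., 2021). Building on Santos (2011), Zhang et al. (2023) handle this by estimating the solution set, selecting one element, and de-biasing. Chen and Pouzo (2012), Babii and Florens (2017) and Bennett et al. (2022) select a solution by penalization. In each case the bridge estimator is made to converge. Kallus et al. (2021) bound the error of the causal estimate without such convergence, but those bounds give no limit law.

This note asks whether normal inference needs the bridge estimators to converge at all. We minimize the criterion of Zhang et al. (2023) without any selection. The two sieve dimensions are of the same order, as is customary for series instrumental variable estimators (Chen and Christensen, 2018). For fixed dimensions, it is known that unidentified coefficients have random limits and that identified ones generally have non-normal limits (Phillips, 1989; Choi and Phillips, 1992). With many moments and finitely many parameters, the variability of the moments can single out a limit (Han and Phillips, 2006). We find different behavior when both dimensions grow: the bridge estimators stay random, yet the counterfactual mean estimator is normal. To our knowledge, its limit law in this regime was not previously known.

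Section 2 describes the solution sets and the two solutions that govern the limit. Section 3 gives the estimator, its asymptotic distribution and a consistent standard error. Section 4 discusses the scope of the results. The longer proofs are in the Supplementary Material.

## 2 Identification

We observe $n$ independent copies of $(Y,A,Z,W)$, where $A$ is a binary treatment, $Z$ is a treatment confounding proxy and $W$ is an outcome confounding proxy. The confounder $U$ is unmeasured, and there are no further covariates. Fix $a$, and write $D=I(A=a)$ and $\mu=\mathbb E[Y(a)]$.

**Assumption 1.** (Proximal model) $Y=Y(A)$, $(Z,A)\perp(Y(a),W)\mid U$, and $0<\mathbb P(A=a\mid U)<1$.

**Assumption 2.** (Latent classes) $U$ has an unknown finite number $r$ of levels, and $Z,W\in[0,1]$. The measure $\mathbb P(Z\in dz,U=u,D=1)$ has a continuous density $\alpha_u$, and $W$ given $U=u$ has a continuous density $\beta_u$. The function $f(z,w)=\sum_u\alpha_u(z)\beta_u(w)$ is positive on $[0,1]^2$.

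**Assumption 3.** (Completeness) Each of the families $(\alpha_u)$ and $(\beta_u)$ is linearly independent.

These assumptions, and the regularity condition on $Y$ in the appendix, hold throughout. Let $\|\cdot\|_2$ be the norm of $L_2[0,1]$. Within this space, the outcome and treatment bridge functions form the sets
$$\mathcal H_0=\{h:\mathbb E[Y-h(W)\mid Z,D=1]=0\},\qquad \mathcal Q_0=\{q:\mathbb E[Dq(Z)\mid W]=1\}.$$

**Proposition 1.** *We have $h\in\mathcal H_0$ iff $\int h\beta_u=\mathbb E[Y(a)\mid U=u]$ for all $u$, and then $\mathbb E[h(W)]=\mu$. We have $q\in\mathcal Q_0$ iff $\int q\alpha_u=\mathbb P(U=u)$ for all $u$.*

*Proof.* By Assumption 1, the two equations read
$$\sum_u\alpha_u(z)\Big\{\mathbb E[Y(a)\mid U=u]-\int h\beta_u\Big\}=0,\qquad \sum_u\beta_u(w)\Big\{\mathbb P(U=u)-\int q\alpha_u\Big\}=0.$$
Now apply Assumption 3. ∎

Both solution sets are therefore infinite-dimensional. Every pair of solutions gives a mean-zero function
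$$\varphi(h,q)=h(W)-\mu+Dq(Z)\{Y-h(W)\}.$$

We next single out one pair for each $\gamma\in(0,1)$. Let $p=\sum_u\alpha_u$, so that $s=f/p$ is the density of $W$ given $Z$ in arm $a$. Define
$$Tg(z)=\int s(z,w)g(w)\,dw,\qquad T'g(w)=\int s(z,w)g(z)\,dz.$$

**Proposition 2.** *Let $0<\gamma<1$.*

*(i) Exactly one pair of positive continuous functions $\omega(z),\tau(w)$ solves*
$$\omega\,(1+\gamma T\tau)=1,\qquad \tau\,T'\omega=1.\tag{1}$$

*(ii) The following minimizers exist, are unique and are continuous:*
$$h_\gamma=\operatorname*{argmin}_{h\in\mathcal H_0}\int\omega(z)\,\mathbb E[\{Y-h(W)\}^2\mid Z=z,D=1]\,dz,\qquad q_\gamma=\operatorname*{argmin}_{q\in\mathcal Q_0}\mathbb E\Big[\frac{Dq(Z)^2}{\omega(Z)}\Big].$$

*(iii) Put $\lambda(z)=\mathbb E[\{Y-h_\gamma(W)\}^2\mid Z=z,D=1]$. The linear equation*
$$v=\gamma\tau^2\,T'\{\omega^2(\lambda+Tv)\}\tag{2}$$
*has a unique bounded solution, which is positive and continuous. The number*
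$$\Delta_\gamma=\mathbb E[v(W)\{1-Dq_\gamma(Z)\}^2]$$
*lies between two positive multiples of $\gamma/(1-\gamma)$, with constants free of $\gamma$.*

The density $\omega(z)s(z,w)\tau(w)$ has marginals $(1-\omega)/\gamma$ and $1$. Thus (1) relaxes the scaling problem of Sinkhorn (1964), and both marginals become uniform as $\gamma\uparrow1$.

System (1) is a form of the known self-consistent equation for Gram matrices with a variance profile (Hachem et al., 2007; Alt et al., 2017). Equations like (2) occur in regression with such designs (Bao et al., 2023). The additional difficulty here is that the design, the response and the linear functional all come from one contingency table. They are therefore correlated, and this correlation determines $h_\gamma$ and $q_\gamma$.

## 3 Estimation Strategy

### 3.1 Estimation without selection

Cut the range of $Z$ into $k$ equal bins $I_i$, and that of $W$ into $m$ equal bins $J_j$.

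**Assumption 4.** (Sieve dimensions) $k\to\infty$, $k^4\log^2n=o(n)$, and $m/k\to\gamma\in(0,1)$.

Write $P_n$ for the sample mean, and $\widehat{\mathbb E}(\cdot\mid Z)$ for the average over units of arm $a$ in the same $Z$-bin. Let $\widehat h$ minimize
$$C_n(h)=P_n\big[D\,\widehat{\mathbb E}\{Y-h(W)\mid Z\}^2\big]$$
over all step functions on the $W$-bins, and set $\widehat\mu=P_n\widehat h(W)$. Let $\widehat q$ be the step function on the $Z$-bins that minimizes $P_n[Dq(Z)^2]$ subject to
$$P_n[\{1-Dq(Z)\}I(W\in J_j)]=0,\qquad j=1,\dots,m.$$

By Lagrange duality, $\widehat q=\widehat{\mathbb E}\{\widehat g(W)\mid Z\}$, where $\widehat g$ is the representer estimate of Zhang et al. (2023) for these sieves. Their de-biasing term $P_n[D\widehat q(Y-\widehat h)]$ vanishes by the normal equations, so we also have $\widehat\mu=P_n[D\widehat qY]$. For $m=k$ this is the matrix inversion formula of Miao et al. (2018), applied to binned proxies.

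### 3.2 Limits of the estimated bridge functions

**Theorem 1.** *Under Assumption 4, $\widehat h$ and $\widehat q$ are uniquely defined with probability tending to one, and $\widehat h$ is within $O_p(\sqrt{k/n})$ of $\mathcal H_0$ in $L_2$. Moreover:*

*(i) For every $g\in L_2$, $\int g(\widehat h-h_\gamma)\to_p0$ and $\int g(\widehat q-q_\gamma)\to_p0$.*

*(ii) For every bounded $g$, $\int g(\widehat h-h_\gamma)^2\to_p\int gv$.*

*(iii) $\|\widehat q\|_2=O_p(1)$, and $\mathbb P(\|\widehat q-q_\gamma\|_2>c)\to1$ for some $c>0$.*

In particular, $\|\widehat h-h\|_2^2\to_p\|h_\gamma-h\|_2^2+\int v>0$ for every fixed $h$. The estimator approaches the solution set without approaching any point of it.

### 3.3 The plug-in estimator

Let $\mathbb G_n$ denote the empirical process, and put $\varphi_\gamma=\varphi(h_\gamma,q_\gamma)$.

**Theorem 2.** *Under Assumption 4,*
$$\sqrt n(\widehat\mu-\mu)=\mathbb G_n\varphi_\gamma+R_n,\qquad R_n\to_d N(0,\Delta_\gamma),$$
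*where $R_n$ is asymptotically independent of $\mathbb G_n\chi$ for every square-integrable function $\chi$ of an observation. Hence $\widehat\mu$ is not asymptotically linear, and*
$$\sqrt n(\widehat\mu-\mu)\to_d N(0,\sigma_\gamma^2),\qquad\sigma_\gamma^2=\mathbb E[\varphi_\gamma^2]+\Delta_\gamma.$$

A second normal term also arises in regression with proportionally many covariates (Cattaneo et al., 2018). Here it is present however slowly the sieves grow.

Omitting selection need not cost precision. Take $r=1$ and $\pi=\mathbb P(D=1)$, and let $\varrho^2$ be the fraction of $\operatorname{Var}Y(a)$ explained by $W$. Then $\omega=1-\gamma$, $h_\gamma=\mathbb E[Y(a)\mid W]$ and $q_\gamma=1/\pi$, which gives
$$\sigma_\gamma^2=\operatorname{Var}Y(a)\Big\{1+\frac{1-\pi}{\pi}\cdot\frac{1-\varrho^2}{1-\gamma}\Big\}.$$
The minimum-norm selection suggested by Zhang et al. (2023) gives variance $\operatorname{Var}Y(a)/\pi$. This is larger exactly when $\gamma<\varrho^2$.

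The restriction $\gamma<1$ cannot be removed at any law in the model.

**Proposition 3.** *Suppose that $k\to\infty$, $k^4\log^2n=o(n)$ and $m/k\to1$. For every $t<\infty$, the probability that $\widehat h$ is unique and $\sqrt n|\widehat\mu-\mu|\le t$ tends to zero.*

### 3.4 A corrected variance estimator

Define
$$\widehat\sigma^2(q)=P_n\big[\widehat h(W)-\widehat\mu+Dq(Z)\{Y-\widehat h(W)\}\big]^2.$$
The usual influence-function variance estimator is $\widehat\sigma^2(\widehat q)$. Let $\widetilde q$ be obtained by averaging $\widehat q$ over consecutive blocks of $\lceil\sqrt k\rceil$ bins, where the last block may be shorter.

**Theorem 3.** *Under Assumption 4, $\widehat\sigma^2(\widetilde q)\to_p\sigma_\gamma^2$. In contrast, $\mathbb P\{\widehat\sigma^2(\widehat q)>\sigma_\gamma^2+c\}\to1$ for some $c>0$.*

Thus $\widehat\mu\pm1.96\,\widehat\sigma(\widetilde q)/\sqrt n$ has limiting coverage 95%. Computing it requires neither $r$ nor a solution of (1). The outcome bridge must be left unsmoothed, because its oscillation supplies the term $\Delta_\gamma$.

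## 4 Discussion

In latent class models, normal inference on the counterfactual mean does not require convergence of either bridge estimator. It does require that $Z$ have more bins than $W$ by a fixed proportion.

The results are pointwise in the data law. They do not cover continuous covariates or confounders with infinitely many levels, because the proofs use a gap between the zero and nonzero singular values of $T$. The growth condition on $k$ comes from a Gaussian coupling and is not claimed to be sharp. We have not determined the limit law for $m=k$.

## Appendix: Regularity conditions

**Assumption 5.** $Y(a)$ is bounded. Its mean and variance given $U=u,W=w$ are continuous in $w$, and this variance is positive.

It follows that $\bar y(z,w)=\mathbb E[Y\mid Z=z,W=w,D=1]$ is continuous. The corresponding conditional variance is continuous and bounded away from zero.

## Supplementary Material: Lemmas and Proofs

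We replace the table by a Gaussian one and compute moments by integration by parts, as in Pastur and Shcherbina (2011). Normality comes from the second-order Poincaré method of Chatterjee (2009), which Lei et al. (2018) applied to high-dimensional regression. Assumption 4 holds except in the last proof.

Below, $P$ integrates over one observation with any random coefficients held fixed. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, $+$ for the pseudoinverse and $e_i$ for coordinate vectors. Error terms are uniform in $i,j$.

Let $\mathbb W$ be the isonormal Gaussian process on $L_2(P)$. For a functional $F$ of $\mathbb W$, let $\nabla F$ be its gradient and $\partial_\chi F$ its derivative along $\chi$, so that $\partial_\chi\mathbb Wg=P[\chi g]$. We use two sets of published results.

**Lemma 1.** (Zhai, 2018) *For i.i.d. centered vectors in $\mathbb R^d$ of norm at most $b$, the normalized sum is within $5\sqrt d\,b(1+\log n)/\sqrt n$ of the Gaussian law with the same covariance, in quadratic Wasserstein distance.*

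**Lemma 2.** (Nualart, 2006; Nourdin et al., 2009) *The following hold for functionals in the relevant Gaussian Sobolev spaces.*

*(i) $\mathbb E[F\,\mathbb W\chi]=\mathbb E[\partial_\chi F]$, and $\mathbb E|F-\mathbb EF|^l\le C_l\,\mathbb E\|\nabla F\|^l$ for even $l$.*

*(ii) For deterministic $\chi_j$,*
$$\mathbb E\Big\{\sum_j(F_j\mathbb W\chi_j-\partial_{\chi_j}F_j)\Big\}^2=\mathbb E\,P\Big(\sum_jF_j\chi_j\Big)^2+\sum_{j,l}\mathbb E[\partial_{\chi_j}F_l\,\partial_{\chi_l}F_j].$$

*(iii) If $F$ has mean zero and variance one, its first-order Wasserstein distance from $N(0,1)$ is at most $C(\mathbb E\|\nabla F\|^4\,\mathbb E\|\nabla^2F\|^4)^{1/4}$.*

**Coordinates.** Put $\phi_i=1_{I_i}/(\int_{I_i}p)^{1/2}$ and $\psi_j=\sqrt m\,1_{J_j}$. Through these bases we identify step functions with vectors in $\mathbb R^k$ and $\mathbb R^m$. The Euclidean and $L_2$ norms are then uniformly equivalent. Let
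$$B=P[D\phi\psi^\top]=\sum_u\Big(\int\alpha_u\phi\Big)\Big(\int\beta_u\psi\Big)^\top.$$
As step functions, the factors converge uniformly to $\alpha_u/p$ and $\beta_u$. Hence, for large $n$, $B$ has rank $r$ and its nonzero singular values are bounded above and away from zero. The orthogonal projections $\Pi$ onto $\ker B$ and $Q$ onto $\ker B^\top$ satisfy
$$|(I-\Pi)e_j|+|(I-Q)e_i|=O(k^{-1/2}).\tag{3}$$

Every continuous bridge is a uniform limit of step-function bridges. Indeed, its bin averages miss the $r$ constraints of Proposition 1 by $o(1)$, and an $o(1)$ combination of the factors above repairs this. Fix uniformly bounded step functions $h_n\in\mathcal H_0$ and $q_n\in\mathcal Q_0$, and define
$$G=\mathbb W[D\phi\psi^\top],\qquad y=\mathbb W[D\phi(Y-h_n)],\qquad\zeta=\mathbb W[(1-Dq_n)\psi].$$
Each array has independent entries with bounded variances, but the three arrays are dependent. The variance $s_{ij}$ of $G_{ij}$ equals $s(z,w)+o(1)$ on $I_i\times J_j$. Set
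$$L=(QG\Pi)^+,\quad H=LL^\top,\quad\Omega=Q-QGL,\quad\delta=Ly,\quad\eta=\Omega y.$$
Almost surely, $\Omega$ is an orthogonal projection and
$$LG\Pi=\Pi,\qquad\Omega G\Pi=0,\qquad\Omega Q=\Omega,\qquad\eta=Q(y-G\delta).\tag{4}$$

Write $F=O_*(b_n)$ if every fixed absolute moment of $F/b_n$ is bounded for large $n$. Give weight $1/2$ to $G,y,\zeta$ and weight $-1/2$ to $L$. Give weight $0$ to $\Omega$ and to deterministic matrices or vectors of bounded norm.

**Lemma 3.** *Let the scalar $F$ be a product of boundedly many such factors or their transposes, with total weight $b$. Then*
$$F=O_*(k^b),\qquad |F-\mathbb EF|+\|\nabla F\|=O_*(k^{b-1/2}),\qquad\|\nabla^2F\|=O_*(k^{b-1}).$$
*If $2b$ is odd, then $\mathbb EF=0$.*

*Proof.* Gaussian norm bounds give $\|G\|+|y|+|\zeta|=O_*(\sqrt k)$, and $\mathbb P(\|G\|>t\sqrt k)\le e^{-ct^2k}$ for large $t$. For a unit vector $x\in\ker B$, the covariance of $Gx$ is at least $cI$. Therefore
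$$\mathbb P(|QGx|\le2\varepsilon\sqrt k)\le(C\varepsilon)^{k-r}.$$
Choose $\vartheta>0$ with $(1+\vartheta)\gamma<1$, and take an $\varepsilon^{1+\vartheta}$-net of the unit sphere of $\ker B$. For all $\varepsilon$ below a fixed constant,
$$\mathbb P(\sqrt k\|L\|\ge1/\varepsilon)\le(3\varepsilon^{-1-\vartheta})^m(C\varepsilon)^{k-r}+e^{-c\varepsilon^{-2\vartheta}k}\le\varepsilon^{c'k}.$$
Thus $\|L\|=O_*(k^{-1/2})$, which proves the first bound.

Along a unit direction, $\partial G,\partial y,\partial\zeta$ are deterministic and have uniformly bounded norms, by Bessel's inequality. Also,
$$\partial L=H(\partial G)^\top\Omega-L(\partial G)L,\qquad\partial\Omega=-\Omega(\partial G)L-L^\top(\partial G)^\top\Omega.\tag{5}$$
Each derivative therefore lowers the weight by $1/2$, which gives the derivative bounds. The set where $QG\Pi$ loses rank has codimension $k-m+1\ge2$, so almost every line parallel to an axis misses it. Hence $F$ lies in the required Sobolev spaces, and Lemma 2(i) bounds $F-\mathbb EF$. Finally, replacing $\mathbb W$ by $-\mathbb W$ multiplies $F$ by $(-1)^{2b}$. ∎

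Put $\omega_i=\mathbb E\Omega_{ii}$ and $\tau_j=k\,\mathbb EH_{jj}$. For deterministic unit vectors $x,x'$ of the appropriate dimensions, Lemma 3 gives
$$\begin{gathered}x^\top Lx'=O_*(k^{-1}),\qquad |x^\top\eta|+|x^\top(y-G\delta)|=O_*(1),\\ |x^\top(\delta-\mathbb E\delta)|+|\Omega_{ii}-\omega_i|+|kH_{jj}-\tau_j|=O_*(k^{-1/2}).\end{gathered}\tag{6}$$

**Lemma 4.** *System (1) has exactly one positive continuous solution. The step functions with values $\omega_i$ and $\tau_j$ converge to it uniformly.*

*Proof.* Along $D\phi_i\psi_j$ we have $\partial G=s_{ij}e_ie_j^\top$. Integration by parts, (5) and (6) give
$$\mathbb E[G_{ij}L_{ji}]=s_{ij}\mathbb E[H_{jj}\Omega_{ii}-L_{ji}^2]=s_{ij}\omega_i\tau_j/k+O(k^{-2}).$$
By (3) and (4), $(LG)_{jj}=1+O_*(k^{-1/2})$ and $(GL)_{ii}=1-\Omega_{ii}+O_*(k^{-1/2})$. Summing over $i$, and separately over $j$, yields
$$\tau_j\cdot\frac1k\sum_is_{ij}\omega_i=1+o(1),\qquad\omega_i\Big(1+\frac1k\sum_js_{ij}\tau_j\Big)=1+o(1).$$
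Since $0\le\omega_i\le1$ and $0\le\tau_j\le C$, both step functions are bounded away from zero and lie within $o(1)$ of equicontinuous families. Every subsequence thus has a further subsequence converging uniformly to a solution of (1).

Suppose that $(\omega,\tau)$ and $(\omega^*,\tau^*)$ are solutions with $t=\max\tau/\tau^*>1$. The first equation gives $\omega>\omega^*/t$. The second then gives $\tau<t\tau^*$ everywhere, a contradiction. By symmetry the two solutions coincide. ∎

**Proof of Proposition 2.** Part (i) follows from Lemma 4, which involves only $G$.

In (ii), coercive quadratic forms are minimized over closed affine sets, so the minimizers exist and are unique. By Proposition 1, the first-order conditions are
$$\rho(w):=\int\omega(z)s(z,w)\{\bar y(z,w)-h_\gamma(w)\}\,dz\in\operatorname{span}(\beta_u),\qquad q_\gamma/\omega\in\operatorname{span}(\alpha_u/p).\tag{7}$$
These imply continuity.

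For (iii), the positive operator $\mathcal Kg=\gamma\tau^2T'(\omega^2Tg)$ satisfies
$$\mathcal K\tau=\tau^2T'\{\omega(1-\omega)\}\le(1-\min\omega)\tau.$$
It is thus a contraction for the norm $\sup|g|/\tau$. Its Neumann series gives the unique, positive and continuous solution of (2).

It remains to bound $\Delta_\gamma$. Integrating (1) gives $\int\omega=1-\gamma$. Since $s$ is bounded above and away from zero, we have $\tau\asymp(1-\gamma)^{-1}$, $\omega\asymp1-\gamma$ and $1-\omega\asymp\gamma$, uniformly in $\gamma$. Hence $h_\gamma$ and $q_\gamma$ are bounded in $L_2$, so $\lambda\asymp1$ and $P(1-Dq_\gamma)^2\asymp1$. By (2), $\max v\asymp\min v$. Dividing (2) by $\tau$ and integrating gives $\int\omega^2Tv=\int\omega(1-\omega)\lambda$. Therefore $v\asymp\gamma/(1-\gamma)$. ∎

From now on, choose $h_n\to h_\gamma$ and $q_n\to q_\gamma$ uniformly. Define
$$R=\zeta^\top\delta-q_n^\top\eta,\qquad \xi=L^\top\zeta-\Omega q_n.$$

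**Lemma 5.** *Fix a bounded centered $\chi$. The data and $\mathbb W$ can be coupled so that $\mathbb G_n\chi=\mathbb W\chi+o_p(1)$ and*
$$|\widehat h-h_n-\delta|=o_p(k^{-1/2}),\qquad|\widehat q-q_n-\xi|=o_p(1),\qquad\sqrt n(\widehat\mu-\mu)=\mathbb G_n\varphi_\gamma+R+o_p(1).$$
*The first sentence of Theorem 1 also holds.*

*Proof.* Define $\widehat G,\widehat y,\widehat\zeta$ with $\mathbb G_n$ in place of $\mathbb W$. Together with $\mathbb G_n\chi$, they form a normalized sum of vectors of dimension $O(k^2)$ and norm $O(k)$. Lemma 1 couples this sum to its Gaussian counterpart with error $O_p(k^2\log n/\sqrt n)=o_p(1)$. Among the functions involved, only $D\phi\psi^\top$ has nonzero mean, and $B\Pi=0$. Hence
$$\|(\widehat G-G)\Pi\|+|\widehat y-y|+|\widehat\zeta-\zeta|=o_p(1),\qquad\|\widehat G\|=O_p(\sqrt k).\tag{8}$$

Let $\widehat M=\sqrt nB+\widehat G$ and $\Sigma=P_n[D\phi\phi^\top]$. Chebyshev's inequality gives $\|\Sigma-I\|=O_p(k/\sqrt n)$. We have
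$$nC_n(h_n+x)=|\Sigma^{-1/2}(\widehat y-\widehat Mx)|^2.$$
Put $\Theta=\Pi+\sqrt{k/n}\,(I-\Pi)$, $K=\Sigma^{-1/2}\widehat M\Theta$ and $M=\sqrt kB+G\Pi$. By (8), $\|K-M\|=o_p(1)$.

For any $x$ we have $\Pi x=LMx$ and $\sqrt kBx=Mx-G\Pi x$. So $M$ is injective, with $\|M^+\|=O_p(k^{-1/2})$. Its range is the orthogonal sum of the ranges of $B$ and $QG\Pi$, which gives $I-MM^+=\Omega$ and $\Pi M^+=L$. It follows that $K$ is injective with probability tending to one, and that $\|K^+-M^+\|=o_p(k^{-1})$.

The minimizer is $\widehat x=\widehat h-h_n=\Theta K^+\Sigma^{-1/2}\widehat y$. Consequently,
$$\widehat x=\delta+o_p(k^{-1/2}),\qquad\widehat y-\widehat M\widehat x=\eta+o_p(1),\qquad(I-\Pi)\widehat x=O_p(\sqrt{k/n}).$$
Since $h_n+\Pi\widehat x\in\mathcal H_0$, the last relation bounds the distance from $\widehat h$ to $\mathcal H_0$.

Next, $\sqrt nP_n\psi=\widehat M^\top q_n+\widehat\zeta$. This gives the exact identities
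$$\sqrt n(\widehat\mu-\mu)=\mathbb G_n\varphi(h_n,q_n)+\widehat\zeta^\top\widehat x-q_n^\top(\widehat y-\widehat M\widehat x),$$
$$\Sigma^{1/2}\widehat q=KK^+\Sigma^{1/2}q_n+(K^+)^\top\Theta\widehat\zeta.$$
Substitute the preceding approximations, and use that $\varphi(h_n,q_n)\to\varphi_\gamma$ in $L_2(P)$. ∎

**Lemma 6.** *Uniformly in $w$, $\mathbb E\delta(w)\to0$ and $\mathbb E\delta(w)^2\to v(w)$.*

*Proof.* From (5),
$$\partial\delta=H(\partial G)^\top\eta+L\{\partial y-(\partial G)\delta\},\qquad\partial\eta=\Omega\{\partial y-(\partial G)\delta\}-L^\top(\partial G)^\top\eta.\tag{9}$$
Let $\kappa_{ij}=\mathbb E[G_{ij}y_i]$, so that $\sqrt m\,\kappa_{ij}=s\cdot(\bar y-h_\gamma)+o(1)$ on $I_i\times J_j$. Along $D\phi_i\psi_j$ we have $\partial y=\kappa_{ij}e_i$, and (9) becomes
$$\begin{aligned}\partial\delta_j&=s_{ij}H_{jj}\eta_i+L_{ji}(\kappa_{ij}-s_{ij}\delta_j),\\ \partial\eta_i&=\Omega_{ii}(\kappa_{ij}-s_{ij}\delta_j)-s_{ij}L_{ji}\eta_i.\end{aligned}\tag{10}$$

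*The mean.* By (6) and (10),
$$\mathbb E[G_{ij}\eta_i]=\omega_i(\kappa_{ij}-s_{ij}\mathbb E\delta_j)+O(k^{-1}).$$
Sum over $i$ and multiply by $\sqrt m/k$. As step functions of $w$, uniformly,
$$k^{-1}\mathbb E[G^\top\eta]=\rho-\{1/\tau+o(1)\}\,\mathbb E\delta+o(1).$$
The left side is orthogonal to $\ker B$ by (4), and so is the bin average of $\rho$ by (7). Thus $\{1/\tau+o(1)\}\mathbb E\delta=\ell+o(1)$ for some $\ell\perp\ker B$. Taking the inner product with $\mathbb E\delta\in\ker B$ gives $\|\mathbb E\delta\|_2\to0$, and hence $\|\ell\|_2\to0$. By (3), $\ell\to0$ uniformly, which proves the first claim. In coordinates, we now have $\mathbb E\delta_j=o(k^{-1/2})$ and $\delta_j=O_*(k^{-1/2})$.

*The variance.* The numbers $v_j=m\,\mathbb E\delta_j^2$ and $\theta_i=\mathbb E\eta_i^2$ are bounded. Apply (10) to $\delta_j\eta_i$. The terms containing $L_{ji}$ are $O_*(k^{-3/2})$, and $\kappa_{ij}\mathbb E[\Omega_{ii}\delta_j]=o(k^{-1})$. Therefore
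$$\mathbb E[G_{ij}\delta_j\eta_i]=s_{ij}(\tau_j\theta_i/k-\omega_iv_j/m)+o(k^{-1}).\tag{11}$$

First sum (11) over $i$. By (4), $(G^\top\eta)_j=e_j^\top(I-\Pi)G^\top\eta$. By (3) and Lemma 3, this has mean $O(\sqrt k)$ and fluctuation $O_*(1)$. The left side of (11) thus sums to $o(1)$, and
$$v_j=\gamma\tau_j^2\cdot\frac1k\sum_is_{ij}\theta_i+o(1).$$

Now sum (11) over $j$. By (3), (4) and (6), $(G\delta)_i=y_i-\eta_i+O_*(k^{-1/2})$, so the left side sums to $\mathbb E[y_i\eta_i]-\theta_i+o(1)$. Along $D\phi_i(Y-h_n)$ we have $\partial G=e_i\kappa_{i\cdot}^\top$ and $\partial y=\lambda_ie_i$, where $\lambda_i=\operatorname{Var}y_i=\lambda+o(1)$ on $I_i$. Then (9), (6) and the first claim give $\mathbb E[y_i\eta_i]=\omega_i\lambda_i+o(1)$. Using Lemma 4,
$$\theta_i=\omega_i^2\Big(\lambda_i+\frac1m\sum_js_{ij}v_j\Big)+o(1).$$

The step function with values $v_j$ therefore solves (2) up to a uniform $o(1)$. Since $\mathcal K$ is a contraction, it converges uniformly to $v$. ∎

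Let $\chi_j=(1-Dq_n)\psi_j$, so that $\zeta_j=\mathbb W\chi_j$. Write $\partial_j$ for $\partial_{\chi_j}$.

**Lemma 7.** *We have*
$$\sum_j\mathbb E|\partial_j\delta|^2\to0,\qquad\mathbb E\Big(\sum_j\partial_j\delta_j-q_n^\top\eta\Big)^2\to0,\qquad|\mathbb E\xi|\to0.$$

*Proof.* Direct calculation gives $\partial_jG=a_je_j^\top$ and $\partial_jy=b_j$. Here $a_j$ and $b_j$ are the step functions equal on $I_i$ to $(1-q_n)s_{ij}$ and $(1-q_n)\kappa_{ij}$. Thus $|a_j|=O(1)$ and $|b_j|=O(k^{-1/2})$.

Put $\bar a=k^{-1}\sum_j\tau_ja_j$. By Lemma 4 and (1), uniformly,
$$\bar a-q_n\to(1-q_\gamma)\gamma T\tau-q_\gamma=\gamma T\tau-q_\gamma/\omega.$$
The range of $T$ lies in $\operatorname{span}(\alpha_u/p)$, so by (7) this limit does too. Hence
$$|Q(\bar a-q_n)|\to0.\tag{12}$$

By (9),
$$\partial_j\delta=He_j(a_j^\top\eta)+L(b_j-a_j\delta_j).$$
This has norm $O_*(k^{-1})$, which proves the first claim. By (6), its $j$th coordinate is $k^{-1}\tau_ja_j^\top\eta+O_*(k^{-3/2})$. Summing over $j$ and using $\eta=Q\eta$, we obtain
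$$\sum_j\partial_j\delta_j-q_n^\top\eta=\{Q(\bar a-q_n)\}^\top\eta+O_*(k^{-1/2}).$$
The second claim follows from (6) and (12).

Finally, integration by parts, (5) and (6) give
$$\mathbb E[L^\top\zeta]=\sum_j\mathbb E\big[H_{jj}\Omega a_j-(e_j^\top La_j)L^\top e_j\big]=(\mathbb E\Omega)\bar a+O(k^{-1/2}).$$
Thus $\mathbb E\xi=(\mathbb E\Omega)Q(\bar a-q_n)+o(1)$, which tends to zero. ∎

**Proof of Theorem 1.** By Lemma 5 it suffices to treat $\delta$ and $\xi$. The quantities $\int g\delta$, $\int g\xi$ and $\int g\delta^2$ consist of products of weight zero, so they lie within $O_*(k^{-1/2})$ of their means. Lemmas 6 and 7 give the limits of these means, which proves (i) and (ii).

For (iii), the norm bounds in Lemma 3 give $|\xi|=O_*(1)$. By (4), $\Pi G^\top\xi=\Pi\zeta$, so $|\xi|\ge|\Pi\zeta|/\|G\|$. The $\zeta_j$ are independent with variances at least $P[(1-D)\psi_j^2]\ge c$, and $\Pi$ has rank $m-r$. The ratio therefore exceeds a positive constant with probability tending to one. ∎

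**Proof of Theorem 2.** Both terms of $R$ have weight $1/2$. By Lemma 3,
$$\mathbb ER=0,\qquad\|\nabla R\|=O_*(1),\qquad\|\nabla^2R\|=O_*(k^{-1/2}).$$
By Lemma 7, $R$ differs from $\sum_j(\delta_j\mathbb W\chi_j-\partial_j\delta_j)$ by a term that vanishes in mean square. Lemmas 2, 6 and 7 then give, for bounded centered $\chi$,
$$\mathbb ER^2=\mathbb E\,P[(1-Dq_n)^2\delta^2]+o(1)\to\Delta_\gamma,$$
$$\mathbb E[R\,\mathbb W\chi]=P[\chi(1-Dq_n)\mathbb E\delta]+o(1)\to0.$$
By Lemma 2(iii), $R+t\,\mathbb W\chi\to_dN(0,\Delta_\gamma+t^2P\chi^2)$ for each $t$. Lemma 5 and the Cramér–Wold device give the joint limit of $(R_n,\mathbb G_n\chi)$. Truncation extends it to square-integrable $\chi$, and the choice $\chi=\varphi_\gamma$ gives the normal limit of $\widehat\mu$.

If $\widehat\mu$ were asymptotically linear, then $R_n=\mathbb G_n\chi+o_p(1)$ for some $\chi$. Its limit would be independent of itself, contradicting $\Delta_\gamma>0$. ∎

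**Proof of Theorem 3.** Block averaging is a deterministic linear map $S$ of bounded norm and rank $O(\sqrt k)$. Applying Lemma 3 along its singular vectors gives $\mathbb E|S(\xi-\mathbb E\xi)|^2=O(k^{-1/2})$. Since $Sq_n\to q_\gamma$, Lemmas 5 and 7 give $\|\widetilde q-q_\gamma\|_2\to_p0$.

Let $q$ be $\widehat q$ or $\widetilde q$. Consider the cells $\{D=1\}\times I_i\times J_j$ and $\{D=0\}\times J_j$. By Bernstein's inequality, the sample and population integrals of $1$, $DY$ and $DY^2$ over each cell differ by $o_p(1)$ times its probability, uniformly over cells. As $f$ is bounded, $P[(1+Dq^2)(1+\widehat h^2)]=O_p(1)$. Hence $\widehat\sigma^2(q)=P\varphi(\widehat h,q)^2+o_p(1)$. Now write
$$\varphi(\widehat h,q)=\varphi(\widehat h,q_\gamma)+D(q-q_\gamma)(Y-\widehat h).$$

The first term equals $\varphi_\gamma+(1-Dq_\gamma)(\widehat h-h_\gamma)$. Its second moment tends to $\sigma_\gamma^2$ by Theorem 1.

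The cross moment has the form
$$\int(q-q_\gamma)(z)\Big\{\sum_{l=0}^2\int c_l(z,w)\widehat h(w)^l\,dw\Big\}dz$$
with fixed continuous $c_l$. When $\|\widehat h\|_2\le C$, the function in braces lies in a fixed compact subset of $C[0,1]$. The cross moment is therefore $o_p(1)$, by weak convergence and boundedness of $q$.

The second moment of the last term lies between $c\|q-q_\gamma\|_2^2$ and $O_p(1)\|q-q_\gamma\|_2^2$, by Assumption 5. It vanishes for $\widetilde q$, and by Theorem 1(iii) it stays bounded away from zero for $\widehat q$. ∎

**Proof of Proposition 3.** Take any uniformly bounded step bridges $h_n,q_n$. The coupling (8) does not use $\gamma<1$. We work on the event that $\widehat h$ is unique, on which $\widehat q$ exists, and first show that $|\widehat q|$ diverges.

Fix $\varepsilon\in(0,1/2)$, and let $G_1$ consist of the first $m_1=\lfloor(1-\varepsilon)k\rfloor$ columns of $G$. The net argument of Lemma 3 gives $\|(G_1^\top G_1)^{-1}\|=O_p(k^{-1})$. Let $d_j$ be the distance from column $j$ of $G_1$ to the span of its other columns. By independence, $\mathbb Ed_j^2\le C(k-m_1+1)$. By Markov's inequality, with probability at least $1-\sqrt\varepsilon$,
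$$\operatorname{tr}(G_1^\top G_1)^{-1}=\sum_jd_j^{-2}\ge m_1^2\Big/\sum_jd_j^2\ge c/\sqrt\varepsilon,$$
where $c$ does not depend on $\varepsilon$.

Let $H_1$ be the inverse of the form $|Gx|^2$ on the vectors of $\ker B$ supported on these columns. This restriction removes a positive semidefinite matrix of rank at most $r$ from the inverse, so it changes the trace by $o_p(1)$. The vector $\zeta$ has the summand $\mathbb W[(1-D)\psi]$, which has covariance at least $cI$ and is independent of $G$ and of the other summand. Anderson's and Chebyshev's inequalities then give $\zeta^\top H_1\zeta\ge c\operatorname{tr}H_1-o_p(1)$.

Multiply the constraint $\widehat M^\top(\widehat q-q_n)=\widehat\zeta$ by $x=H_1\zeta$. Here $Bx=0$, $|x|=O_p(k^{-1/2})$ and $|Gx|^2=x^\top\zeta=\zeta^\top H_1\zeta$. By (8) and the Cauchy–Schwarz inequality, $|\widehat q-q_n|\ge c\varepsilon^{-1/4}$ outside an event of probability $\sqrt\varepsilon+o(1)$. Since $\varepsilon$ is arbitrary, $P_n[D\widehat q^2]$ diverges in probability.

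Finally, condition on all the $(D,Z,W)$. Then $\sqrt n\,\widehat\mu=\sqrt nP_n[D\widehat qY]$ is a sum of independent terms with total variance at least $cP_n[D\widehat q^2]$. Each $Z$-bin contains of order $n/k$ units of arm $a$, so the Berry–Esseen ratio is $O_p(\sqrt{k/n})$. The conditional probability of any interval of length $2t$ therefore tends to zero. ∎
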